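# A short proof of the PAC-Bayesian bound for deterministic classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a direct proof of the generalisation bound of Clerico, Deligiannidis, Guedj, and Doucet for classifiers trained by gradient flow from a random initialisation. A single change of variables measures the set of initialisations on which the bound fails. The argument never introduces a posterior, so it needs neither the continuity equation nor a disintegrated PAC-Bayesian inequality, and it applies to every initial density. The training objective is twice differentiable, with a locally bounded but possibly discontinuous Hessian. The original statement does not mention local boundedness, but we show that without some condition of this kind it is false.

## 1. Introduction

PAC-Bayesian bounds usually control the population loss averaged over a data-dependent posterior (McAllester, 1999). Their disintegrated counterparts control the loss of one draw from it (Blanchard and Fleuret, 2007; Catoni, 2007; Rivasplata et al., 2020). Clerico et al. (2022) observed that the output of a randomly initialised gradient flow is such a draw. Their main result (Proposition 3 there) is a bound that can be evaluated from the initial density and from the Laplacian of the objective along the training path.

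Their proof finds the posterior density by solving the continuity equation along a trajectory, as in Chen et al. (2018), and inserts it into a disintegrated inequality. The revised paper (Clerico et al., 2025, Theorem 1) contains the simplest proof that we know of, and follows the same two steps. Yet the posterior does not appear in the final bound.

Here we show that it can be left out of the proof too. After exponentiation, the failure of the bound says that the initial density is less than $\delta$ times the integrand of a change of variables. Integrating this inequality proves the result (Proposition 2).

The ingredients are classical. The Jacobian of a flow is given by Liouville's formula, whose short proof we include (Lemma 1). Substituting the final point of a trajectory for the initial one is also how the identity of Jarzynski (1997) is derived for deterministic dynamics; see Chetrite and Gawędzki (2008, Example 10), and Cuneo et al. (2026, Section 3.5) for the resulting tail estimates. This is the closest antecedent of our argument. For discrete-time algorithms, Clerico et al. (2025, Section 4) use Jacobians too, in order to track the posterior density. Our contributions are the direct route to the gradient flow bound and an example that clarifies its regularity hypothesis (Proposition 3). The proof of the bound does not use the example.

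## 2. Notation and setting

We keep the framework of Clerico et al. (2022). Each hypothesis $h\in\mathcal H=\mathbb R^N$ defines a predictor $f_h$ of a labelling function $f^*$ on $\mathcal X$. For a loss $\ell$ and a dataset $s\sim\mu^m$, the empirical and population losses are

$$\mathcal L_s(h)=\frac1m\sum_{x\in s}\ell(f_h(x),f^*(x));\qquad \mathcal L_{\mathcal X}(h)=\int_{\mathcal X}\ell(f_h(x),f^*(x))\,d\mu(x).$$

The initialisation $h_0$ is independent of $s$, and $\rho_0$ denotes both its law and its Lebesgue density. This density need not be continuous or positive, and we set $\log(c/0)=+\infty$ for $c>0$. The training follows

$$\partial_t h_t=-\nabla\mathcal C_s(h_t).\tag{1}$$

As in the original paper, solutions are assumed to exist on $[0,T]$ for every $h_0$. We write $h_t=\Phi_t(h_0)$, leaving the dependence on $s$ implicit. The losses and the objective are jointly measurable in $(s,h)$. The derivatives of $\mathcal C_s$ and the flow are then measurable as well, being limits of difference quotients and of Euler schemes.

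Except in Section 5.3 and Appendix A, the Hessian of a twice differentiable objective is understood to be bounded on bounded sets. This is automatic for $C^2$ objectives, and no uniformity in $s$ is required.

Besides Grönwall's inequality and basic existence and uniqueness for ordinary differential equations, we use the change of variables formula (Rudin, 1987, Theorem 7.26): if $\Phi:\mathcal H\to\mathcal H$ is injective and differentiable, and $g\ge0$ is Borel, then

$$\int_{\mathcal H}g(\Phi(h))\,|\det D\Phi(h)|\,dh=\int_{\Phi(\mathcal H)}g(h)\,dh\le\int_{\mathcal H}g(h)\,dh.\tag{2}$$

## 3. Volume change under the gradient flow

We first recall Liouville's formula. The proof is the usual linearisation, arranged so that the Hessian need not be continuous.

**Lemma 1** *For each $s$, the map $\Phi_T$ is injective and differentiable, and*

$$\det D\Phi_T(h_0)=\exp\Big(-\int_0^T\Delta\mathcal C_s(h_t)\,dt\Big).$$

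**Proof** Since $\nabla\mathcal C_s$ is locally Lipschitz, two solutions that agree at time $T$ coincide. Hence $\Phi_T$ is injective.

Fix $h_0$, and let $H_t=\nabla^2\mathcal C_s(h_t)$ and $z_t=\Phi_t(h_0+z)-h_t$. Let $L$ bound the Hessian on a ball containing the unit neighbourhood of the trajectory. Grönwall's inequality gives $\|z_t\|\le e^{LT}\|z\|$ whenever $\|z\|<e^{-LT}$. So, as $z\to0$, the remainder

$$r_t=\partial_tz_t+H_tz_t=\nabla\mathcal C_s(h_t)+H_tz_t-\nabla\mathcal C_s(h_t+z_t)$$

is $O(\|z\|)$ uniformly in $t$, and $o(\|z\|)$ for each $t$. As $H_t$ is bounded and measurable, there is an absolutely continuous matrix function with $\partial_tM_t=M_tH_t$ almost everywhere and $M_T=\mathrm{Id}$. By dominated convergence,

$$z_T-M_0z=\int_0^T\partial_t(M_tz_t)\,dt=\int_0^TM_tr_t\,dt=o(\|z\|).$$

Thus $D\Phi_T(h_0)=M_0$. Finally, $\det(\mathrm{Id}+\varepsilon H)=1+\varepsilon\operatorname{Tr}H+O(\varepsilon^2)$ gives $\partial_t\det M_t=\Delta\mathcal C_s(h_t)\det M_t$. Since $\det M_T=1$, the formula follows. ∎

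## 4. The disintegrated bound via a change of variables

We can now prove the result of Clerico et al. (2022).

**Proposition 2** *Let $h_t$ follow (1) for a twice differentiable objective $\mathcal C_s$. Fix $T>0$, $\delta\in(0,1)$, and a measurable $\Psi:\mathbb R^2\to\mathbb R$, and set $\xi=\int e^{\Psi(\mathcal L_s(h),\mathcal L_{\mathcal X}(h))}\,d\mu^m(s)\,d\rho_0(h)$. Then the inequality*

$$\Psi(\mathcal L_s(h_T),\mathcal L_{\mathcal X}(h_T))\le\log\frac{\rho_0(h_0)}{\rho_0(h_T)}+\int_0^T\Delta\mathcal C_s(h_t)\,dt+\log\frac\xi\delta\tag{3}$$

*has probability at least $1-\delta$ under $(s,h_0)\sim\mu^m\otimes\rho_0$.*

**Proof** We may assume that $\xi<\infty$. Let $g_s(h)=e^{\Psi(\mathcal L_s(h),\mathcal L_{\mathcal X}(h))}\rho_0(h)/\xi$, and let $B_s$ be the set of $h_0$ with $\rho_0(h_0)>0$ for which (3) fails. Exponentiating and using Lemma 1, on $B_s$ we have

$$\rho_0(h_0)<\delta\,g_s(\Phi_T(h_0))\det D\Phi_T(h_0).$$

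Integrating over $B_s$ and applying (2) gives $\rho_0(B_s)\le\delta\int_{\mathcal H}g_s(h)\,dh$. By the definition of $\xi$, the average of the right-hand side over $s\sim\mu^m$ is $\delta$. ∎

The explicit bounds follow as in the original paper. For instance, if $\ell$ takes values in $[0,1]$ and $m\ge8$, then $\xi\le2\sqrt m$ both for $\Psi(u,v)=m\,\mathrm{kl}(u\|v)$ (Maurer, 2004) and, by Pinsker's inequality, for $\Psi(u,v)=2m(u-v)^2$. Here $\mathrm{kl}$ is the binary relative entropy. It may equal $+\infty$, which does not affect the proof above.

## 5. Analysis and discussion

### 5.1. Comparison with the earlier proofs

The arguments of Clerico et al. (2022, 2025) introduce the density $\rho_t$ of $h_t$, quote a partial differential equation for it, and solve that equation along trajectories. They then apply Markov's inequality under the joint law of $(s,h_T)$, change measure from posterior to prior, and transfer the conclusion back to $(s,h_0)$.

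Lemma 1 takes the place of the continuity equation and its solution. For smooth data they express the same fact, which is quoted there and proved here. One integration over $B_s$ replaces all the remaining steps.

Removing the posterior also removes two conditions that would otherwise have to be checked.

The first is that $\rho_t$ be differentiable, which is needed to apply the chain rule to $\rho_t(h_t)$. This can fail even for a Gaussian $\rho_0$ and a $C^2$ objective. For $N=1$ and $\mathcal C_s(h)=|h|^3/3$, we have $\Phi_t(h)=h/(1+t|h|)$, so that

$$\rho_t(h)=\frac1{(1-t|h|)^2}\,\rho_0\Big(\frac h{1-t|h|}\Big),\qquad |h|<1/t,$$

has a corner at the origin.

The second is that $\rho_T$ be absolutely continuous with respect to $\rho_0$. This is a hypothesis of the disintegrated inequality used in the 2022 version, and the 2025 version ensures it by taking $\rho_0$ positive everywhere. It fails for a uniform initialisation on a cube with a non-constant linear objective.

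Our proof covers both cases without modification.

### 5.2. Time horizons and batches

The dataset stays fixed until the last sentence of the proof of Proposition 2. Hence $T$ may be any measurable function of $s$, with no penalty, provided that it does not depend on $h_0$.

Training on a finite sequence of batches is covered as well. The training map is then a composition of maps to which Lemma 1 applies. It is injective and differentiable, and the determinants multiply, so the integrals of the batch Laplacians add up in (3). A random schedule independent of $(s,h_0)$ is handled by conditioning on it.

### 5.3. Regularity of the objective

One could read "twice differentiable" as asking only that the Hessian exist at every point. Under that reading the bound is false, even when the standing assumptions of the original paper hold and all its terms are almost surely finite.

**Proposition 3** *There are an objective $\mathcal C:\mathbb R^2\to\mathbb R$ with everywhere differentiable gradient, a Gaussian $\rho_0$, and $T>0$ with the following properties. The dynamics (1) have a unique global solution from every point, every $h_t$ has a Lebesgue density, and $t\mapsto\Delta\mathcal C(h_t)$ is almost surely bounded. Yet, for $\Psi=0$ and $\delta=1/4$, the bound (3) fails with probability greater than $1/3$.*

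The construction is in Appendix A. Some additional regularity must therefore be implicit in any proof of (3). We do not claim that local boundedness of the Hessian is the weakest sufficient condition.

## 6. Conclusion

The PAC-Bayesian bound for gradient flow follows from one change of variables on the set where it fails. The dynamics enter only through the injectivity and the Jacobian of the training map, and nothing needs to be known about the law of the trained classifier.

## Appendix A. An objective with unbounded Hessian

We prove Proposition 3 by building a flow that compresses almost all trajectories by a factor of $8$ as they cross a line, without the Laplacian recording it. The device of rearranging mass on finer and finer scales comes from counterexamples in transport theory (Aizenman, 1978; Depauw, 2003; Kumar, 2023).

No data are involved, so we write $h=(x,y)$. Subscripts on $Y$, $q$, $U$, and $\lambda$ denote partial derivatives.

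### A.1. The trajectories

Choose a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{n\in\mathbb Z}\chi(\cdot-n)=1$, and a smooth probability density $b$ supported in $(0,1)$. For $n\ge2$, let $b_n$ be the $1$-periodic function equal to $n^2b(n^2\,\cdot)$ on $[0,1]$, and let $p_n(u)=\frac78\int_0^u(b_n-1)$. Then $|p_n|\le1$ and $p_n'\ge-7/8$. Set $Y(x,a)=a$ for $x\le0$, and

$$Y(x,a)=a+\sum_{n\ge2}\chi(1/x-n)\,2^{-n}p_n(2^na)\qquad\text{for }x>0.$$

The function $Y$ is continuous, smooth for $x>0$, and equal to $a$ for $x\notin(0,1)$. Moreover $Y_a\ge1/8$, so each $Y(x,\cdot)$ is a diffeomorphism of $\mathbb R$.

In any unit interval, the set $\{a:b_n(2^na)\ne0\}$ has measure at most $n^{-2}$. By the Borel–Cantelli lemma, almost every $a$ satisfies

$$Y_a(x,a)=1/8\quad\text{for all sufficiently small }x>0.\tag{4}$$

Define the slope field $q$ by $q(x,Y(x,a))=Y_x(x,a)$ for $x>0$, and $q=0$ for $x\le0$. For $1/(n+1)\le x\le1/n$, only the terms $n$ and $n+1$ contribute to $Y$. There, each derivative $\partial_x^j\partial_a^k(Y-a)$ is bounded by $2^{(k-1)n}$ times a polynomial in $n$.

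Differentiation in $x$ at fixed $y$ is the operator $\partial_x-(Y_x/Y_a)\partial_a$, in which the factor $2^n$ from $\partial_a$ is cancelled by the factor $2^{-n}$ from $Y_x$. Thus $q$, $q_x$, and $q_{xx}$ are bounded by $2^{-n}$ times a polynomial in $n$. For some constant $K$ we therefore have, on the whole plane,

$$|q|+|q_x|+|q_{xx}|\le K\min(x^2,1).\tag{5}$$

### A.2. The objective

We take a function whose level sets are orthogonal to the curves $y=Y(x,a)$. Given $(x,y)$, let $X$ solve $X'(r)=-q(X(r),r)$ with $X(y)=x$. By (5), the solution is unique and global. Set $U(x,y)=X(0)$ and $\mathcal C=-U$.

For $x\notin(0,1)$ the solution is constant, so $U=x$. For $x>0$ it stays positive, so $U$ is smooth there. As $U$ is constant along $r\mapsto(X(r),r)$, we obtain

$$\nabla U=\lambda\,(1,q);\qquad\lambda=U_x=\exp\int_0^yq_x(X(r),r)\,dr>0.$$

For $r$ between $0$ and $y$, Grönwall's inequality gives $|X(r)|\le e^{K|y|}|x|$ and $|\partial_xX(r)|\le e^{K|y|}$. By (5), the quantities

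$$U-x,\qquad\lambda-1,\qquad\lambda q,\qquad\lambda_x,\qquad\lambda_y=(\lambda q)_x\tag{6}$$

are then $O(x^2)$ as $x\to0$, locally uniformly in $y$. The first three estimates show that $U$ is also twice differentiable at each point of the line $x=0$, with gradient $(1,0)$ and zero Hessian.

### A.3. The flow

Since $\lambda>0$, any solution of $\partial_th_t=\nabla U(h_t)$ traces a graph of slope $q$. On each side of $x=0$ the field $q$ is smooth, so the graph has the form $y=Y(x,a)$. Continuity forces the same $a$ on both sides.

Along this curve, $\partial_tx_t=\lambda(x_t,Y(x_t,a))$. The speed is continuous, positive, and equal to $1$ outside $(0,1)$. By separation of variables, the solution is unique and global, and $x_0\mapsto x_t$ is a $C^1$ diffeomorphism for each $a$.

By Fubini's theorem, both $(x_0,a)\mapsto(x_t,a)$ and $(x,a)\mapsto(x,Y(x,a))$ preserve null sets, as do their inverses. Hence $h_t$ has a density whenever $h_0$ does, and (4) holds for almost every initial point.

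For $x>0$ we have $q_y(x,Y(x,a))=Y_{xa}/Y_a$, and so

$$\Delta U(h_t)=(\lambda_x+q\lambda_y+\lambda q_y)(h_t)=\partial_t\log\big(\lambda(h_t)\,Y_a(x_t,a)\big).$$

If $a$ satisfies (4), then $q_y$ vanishes on the curve for small $x>0$, and (6) shows that $\Delta U(h_t)$ is bounded. Moreover, $\lambda Y_a$ tends to $1/8$ as $x\downarrow0$ and equals $1$ at $x=1$. If such a trajectory crosses the whole strip $0\le x\le1$ during $[0,T]$, then

$$\int_0^T\Delta\mathcal C(h_t)\,dt=-\log8;\qquad h_T=\big(x_0+T+1-\tau(a),\,a\big),\tag{7}$$

where $\tau(a)<\infty$ is the time spent in the strip.

### A.4. Failure of the bound

Let $\zeta$ and $a$ be independent standard Gaussians, and let $\rho_0$ be the law of $h_0=(T\zeta,a)$. Take $\Psi=0$, so that $\xi=1$, and $\delta=1/4$.

For almost every $(\zeta,a)$ with $-1<\zeta<0$, the identities (7) hold once $T$ is large enough. As $T\to\infty$, the right-hand side of (3) then tends to

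$$\frac{(\zeta+1)^2-\zeta^2}{2}-\log8+\log4=\zeta+\frac12-\log2<0,$$

while the left-hand side is zero. By Fatou's lemma, the failure probability has lower limit at least $\mathbb P(-1<\zeta<0)>0.34$. Any sufficiently large $T$ proves Proposition 3. ∎
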